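# The Gain of a Frame: A Square Law for Learning with Frame Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Frame averaging makes a network exactly equivariant by averaging it over a few input-dependent group elements. We determine how the choice of these elements affects learning from high-dimensional isotropic inputs. To every frame we attach an explicit number, its *gain*, which is an inverse additive energy. For wide fully connected backbones and groups of moderate size, including rotations of point clouds, we prove matching upper and lower bounds: each frame divides the sample complexity by its gain. Every canonicalization has gain 1, the PCA frame has gain below 4, and the best frames with $K$ elements have gain of order $K^2$, up to the gain of the full group.

Two further theorems extend this square law. For projection estimators, suitable frames of size $K$ divide the gap in risk between the plain and the group-averaged model by $K^2$, improving the known factor $K$. For finite groups, we prove a corresponding lower bound for fully connected networks of any depth trained by gradient descent. For learning an orthogonal convolution on $D$ pixels, frames of size about $\sqrt D$ are necessary and sufficient to match the sample complexity of group averaging.

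## 1 Introduction

A main reason to build a symmetry into a model is to learn from fewer examples. The classical way to impose a compact symmetry group $G$ is to average a backbone $\Phi$ over all of $G$. Puny et al. (2022) showed that it suffices to average over a *frame* $\mathcal F(X)$, a small set of group elements that moves with the input:

$$\langle\Phi\rangle_{\mathcal F}(X)=\mathbb E_{g\sim\mathcal F(X)}\,\rho(g)\,\Phi(g^{-1}X).\tag{1}$$

Frame averaging (FA) is exactly equivariant and keeps the expressive power of the backbone. These guarantees hold for a one-element frame, or canonicalization, just as for the whole group. Much later work has therefore sought the smallest frames (Kaba et al., 2023; Lin et al., 2024; Ma et al., 2024). Puny et al. left open how the choice of frame affects learning.

Our starting point is that a frame is used twice, once on a training input $X'$ and once on a test input $X$. The trained model thus compares $X$ with the copies $gh^{-1}X'$, where $g\in\mathcal F(X)$ and $h\in\mathcal F(X')$. A frame of size $K$ can produce about $K^2$ distinct copies. It can also produce only $K$, as the PCA frame does. We show that this distinction governs learning.

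1. **A formula for every frame (Theorem 1).** For wide backbones and groups of moderate size, learning a typical invariant of degree $\ell$ in dimension $D$ takes $\Theta(D^\ell/\Gamma(\mathcal F))$ examples. The gain $\Gamma(\mathcal F)$ is explicit, and the constants do not depend on the frame.
2. **The factor $K^2$ is attainable (Theorem 2).** This holds for projection estimators, with no restriction on the dimension or the size of the group. The best previous result needs $K\gtrsim r/r_G$ group elements to match full averaging, where $r$ and $r_G$ count all features and invariant features (Tahmasebi et al., 2026). We need $K\gtrsim\sqrt{r/r_G}$, and our model is exactly invariant.
3. **Feature learning does not beat it (Theorem 3).** A matching lower bound holds for fully connected networks of any depth and width, even when the frame is designed for the target.

We apply these results to point clouds, signals and graphs. In all three cases the smallest frames are statistically poor. For signals, the frames that need the fewest backbone evaluations lie strictly between canonicalization and group averaging. All proofs are in Appendix A.

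## 2 The gain of a frame

### 2.1 Frames and their energy

Let $G\le O(D)$ be a closed subgroup with Haar probability measure $dg$. Let $\rho$ be an orthogonal representation of $G$ on the outputs. For invariant tasks $\rho\equiv1$.

**Definition 1.** A *frame* is a Borel map $\mathcal F$ from inputs to probability measures on $G$ such that $\mathcal F(gX)=g\mathcal F(X)$. It need only be defined on an invariant set of full measure. It has *size at most $K$* if each $\mathcal F(X)$ is supported on at most $K$ elements.

Uniform measures on finite sets are the frames of Puny et al. (2022). General weights follow Dym et al. (2024). A *canonicalization* is a Borel map $c$ into $G$ with $c(gX)=gc(X)$. One exists whenever almost every input has trivial stabilizer. For a list $S=(s_1,\dots,s_K)$ in $G$, the frame $cS$ is uniform on $c(X)s_1,\dots,c(X)s_K$. We call $S$ its *shape*.

Fix a degree $\ell\ge1$. Put $\chi(g)=\operatorname{tr}(g)/D$ and $\Gamma_G=1/\int\chi^\ell\,dg$, and assume $\Gamma_G<\infty$.

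**Definition 2.** Let $X'$ be an independent random input. Given $X$ and $X'$, draw $g,h\sim\mathcal F(X)$ and $g',h'\sim\mathcal F(X')$ independently. The *energy* at $X$ and the *gain* of $\mathcal F$ are

$$e(X)=\mathbb E\big[\chi(g^{-1}h\,g'^{-1}h')^\ell\;\big|\;X\big],\qquad \Gamma(\mathcal F)=\mathbb E\,\frac1{e(X)}.\tag{2}$$

**Proposition 1.**

1. Always $1/\Gamma_G\le e(X)\le1$. Canonicalizations have gain $1$, and group averaging has gain $\Gamma_G$.
2. If $\ell$ is even or $G$ consists of permutation matrices, every frame of size at most $K$ has gain at most $\min(K^2,\Gamma_G)$.
3. For every $K$ there is a shape $S$ of length $K$ such that, for every canonicalization $c$,
$$\frac1{\Gamma(cS)}\le\frac1{\Gamma_G}+\frac3{K^2}.$$
In particular, $\Gamma(cS)\ge\frac14\min(K^2,\Gamma_G)$.

**An example.** Suppose $G$ permutes the coordinates freely. Then $\chi$ is the indicator of the identity, $\Gamma_G=|G|$, and

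$$\Gamma(cS)=\frac{K^4}{\#\{(i,j,i',j'):s_i^{-1}s_j=s_{i'}^{-1}s_{j'}\}}.\tag{3}$$

The denominator is the additive energy of $S$ (Tao & Vu, 2006). A subgroup has gain $K$. A Sidon set, whose quotients $s_i^{-1}s_j$ with $i\ne j$ are all distinct, has gain $K^3/(2K-1)$.

### 2.2 Sample complexity of wide backbones

Let the inputs be uniform on the unit sphere of $\mathbb R^D$. The tangent kernel of a wide fully connected network has the form $k(\langle x,y\rangle)$ (Jacot et al., 2018). We fix any $k(s)=\sum_jk_js^j$ with nonnegative summable coefficients and $k_\ell>0$.

In this regime, gradient training of the FA model on $X_1,\dots,X_N$, started from the zero function, produces a backbone

$$\phi=p+\sum_{i=1}^N\alpha_i\,\mathbb E_{h\sim\mathcal F(X_i)}\,k(\langle h^{-1}X_i,\cdot\rangle)\tag{4}$$

with $p=0$. This is so for every loss, step size, ridge penalty and stopping time. We also allow $p$ to be any polynomial of degree less than $\ell$. Let $\mathcal S_N\subset L^2$ be the space of all resulting functions $\langle\phi\rangle_{\mathcal F}$.

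Let $\mathcal H_\ell$ be the space of spherical harmonics of degree $\ell$, with dimension $r\sim D^\ell/\ell!$. The target $f$ is uniform on the unit sphere of the $G$-invariant subspace of $\mathcal H_\ell$. It is independent of the inputs, and the frame is fixed before it is drawn.

We call $G$ *moderate* if, for fixed $b,\delta>0$:

* for each $0<s<1$, it has an $s$-net in operator norm with at most $(D/s)^b$ elements;
* $\Gamma_G\le D^{1/2-\delta}$.

Examples are all permutation groups of order at most $D^{1/2-\delta}$ and, for even $\ell$, the group $O(3)$ acting on point clouds.

**Theorem 1 (Gain of a frame).** Let $G$ be moderate, let $\mathcal F$ be any frame, and put $t=N\Gamma(\mathcal F)/r$. As $D\to\infty$, uniformly in $G$, $\mathcal F$ and $N$:

1. $\displaystyle\mathbb E\min_{\hat f\in\mathcal S_N}\|\hat f-f\|^2\ge1-t-o(1)$.
2. There is an explicit estimator $\hat f\in\mathcal S_N$, with $\alpha_i$ proportional to $f(X_i)/e(X_i)$, for which $\displaystyle\mathbb E\|\hat f-f\|^2=\frac1{1+t}+o(1)$.

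The bounds agree to first order in $t$. The number of examples needed to halve the risk lies between $\frac12-o(1)$ and $1+o(1)$ times $r/\Gamma(\mathcal F)$. For a frame $cS$, the estimator is one gradient step followed by removal of a low-degree polynomial.

**Exact invariance is not the source of the gain.** The proof never uses the equivariance of $\mathcal F$. The frame $cS$ has the same gain as averaging over the fixed list $S$, which does not give an invariant model.

For canonicalizations the conclusion is sharp. Without symmetrization, minimum-norm interpolation in $\mathcal H_\ell$ has risk exactly $1-N/r$ for $N\le r$, because it projects $f$ onto an isotropic random subspace of dimension $N$. By part 1, no canonicalization improves on this baseline by more than $o(1)$.

### 2.3 Attaining the square law

The gain $K^2$ needs neither high dimension nor a moderate group. Let $(X,Y)$ have a law invariant under $(X,Y)\mapsto(gX,\rho(g)Y)$. Assume that a canonicalization exists and that some invariant real statistic $\sigma(X)$ has a density. If $X$ has a density, take $\sigma(X)=|X|$.

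Let $\psi$ be a vector of $r$ orthonormal features with $\psi(gX)=\pi(g)\psi(X)$ for a representation $\pi$. Assume $\mathbb E|Y|^2|\psi(X)|^2<\infty$, and use the backbone $\Theta\psi$. One gradient step from zero on the squared loss of the FA model gives the projection estimator

$$\hat\Theta=\frac1N\sum_{i=1}^N\mathbb E_{h\sim\mathcal F(X_i)}\,\rho(h)^{-1}Y_i\,\psi(h^{-1}X_i)^T.$$

With $\Theta_*=\mathbb E\,Y\psi(X)^T$, define

$$\mathcal R(\mathcal F)=\mathbb E\,|\langle\hat\Theta\psi\rangle_{\mathcal F}(X)-\Theta_*\psi(X)|^2.$$

Write $\mathcal R_0$ for this risk without symmetrization and $\mathcal R_G$ for the risk with full group averaging.

**Theorem 2 (Square law, upper bound).** For every $K$ there are frames $\mathcal F_1,\mathcal F_2,\dots$ of size at most $K$, independent of the features, the labels and $N$, such that

$$\lim_{j\to\infty}\mathcal R(\mathcal F_j)=\mathcal R_G+\frac{\mathcal R_0-\mathcal R_G}{K^2}.\tag{5}$$

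Consider an invariant scalar task with $\mathbb E[Y^2\mid X]\le B$, and let $r_G$ be the dimension of the space of invariant features. Then $\mathcal R_0\le Br/N$ and $\mathcal R_G\le Br_G/N$, so (5) is at most

$$\frac BN\Big(r_G+\frac r{K^2}\Big).$$

### 2.4 Backbones that learn features

Now let $G$ be finite and nontrivial, and let $X\sim\mathcal N(0,I_D)$. A *fully connected backbone* has the form $\Phi(Z)=\Lambda(WZ;\omega)$, where $\Lambda$ is an arbitrary network. The initial entries of $W$ are i.i.d. centered Gaussians, possibly of variance zero, independent of everything else.

The parameters are trained by gradient descent or SGD, with any step sizes, momentum, weight decay and number of steps. The loss may depend in any way on the labels and on the values $\Phi(h^{-1}X_i)$ for $h\in\operatorname{supp}\mathcal F(X_i)$. This includes the sampled FA training of Puny et al. We assume that the trained outputs have finite means over the initialization and the randomness of SGD.

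Let $\Delta$ be the largest cardinality of a set

$$\{gh^{-1}:g\in\operatorname{supp}\mathcal F(X),\ h\in\operatorname{supp}\mathcal F(X')\}.$$

For a frame of size at most $K$ we have $\Delta\le K^2$. If the supports are left cosets of one subgroup of order $K$, then $\Delta=K$.

**Theorem 3 (Square law, lower bound).** There is an absolute constant $C$ with the following property. Let $\Psi$ be any $L$-Lipschitz vector-valued target, and let $\mathcal F$ be any frame of size at most $K$, possibly depending on $\Psi$. After training on $N$ examples,

$$\mathbb E\,|\langle\Phi\rangle_{\mathcal F}(X)-\Psi(X)|^2\ \ge\ \mathbb E\,|\Psi(X)-\mathbb E\Psi|^2-L^2\Big(\sqrt{N\Delta}+C\sqrt{K\log|G|}\Big)^2.$$

The next corollary shows that the bound is tight.

**Corollary 1.** There is an absolute constant $c_0>0$ with the following property. Let $G$ be a transitive permutation group on the $D$ coordinates, and let $\Psi$ be an equivariant orthogonal linear map. Suppose $K\le\sqrt D$ and $K\log|G|\le c_0D$. To reach risk $D/2$ with a fully connected backbone:

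1. every frame of size at most $K$ needs $N\ge D/(8\Delta)\ge D/(8K^2)$;
2. some frame of size at most $K$ succeeds with $N=\lceil9D/K^2\rceil$;
3. group averaging succeeds with $N=4$.

## 3 Model instances

### 3.1 Point clouds, rotations

**Symmetry and frame.** Let $G=O(3)$ act on centered clouds of $n$ points. Then $D=3(n-1)$ and $\chi(R)=\operatorname{tr}(R)/3$. Take $\ell$ even, so that Theorem 1 applies. The PCA frame is a coset of the eight diagonal sign matrices. Their traces are $3,1,-1,-3$, with multiplicities $1,3,3,1$.

**Gain.** Definition 2 gives

$$\Gamma(\mathrm{PCA})=\frac4{1+3^{1-\ell}}<4.$$

Fixing the signs by any rule lowers the gain to 1. The same eight evaluations can be spent better. At $\ell=2$, PCA has gain 3 and the full group has gain 9, while Proposition 1 supplies an eight-element frame with gain above 6. For a Sidon set of eight rotations, the gain tends to $512/15\approx34$ as $\ell$ grows, because $|\chi|<1$ on nonidentity rotations.

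### 3.2 Signals, translations

**Symmetry and frame.** Let $G=\mathbb Z_D$ act by cyclic shifts. The position of the largest entry gives a canonicalization. The targets in Corollary 1 are the orthogonal convolutions.

**Cost of training.** A pass through the training set takes $NK$ backbone evaluations. For large $D$, Corollary 1 gives the following costs of reaching risk $D/2$.

| Frame | Size $K$ | Examples $N$ | Evaluations $NK$ |
|---|---|---|---|
| Any canonicalization | $1$ | $\Omega(D)$ | $\Omega(D)$ |
| Cosets of a subgroup | $K\le\sqrt D$ | $\Omega(D/K)$ | $\Omega(D)$ |
| Best frame | $K\le\sqrt D$ | $\Theta(D/K^2)$ | $\Theta(D/K)$ |
| Whole group | $D$ | $O(1)$ | $\Theta(D)$ |

The least possible value of $NK$ is therefore $\Theta(\sqrt D)$, reached at $K\asymp\sqrt D$.

### 3.3 Graphs, permutations

**Symmetry and backbone.** Let $S_n$ act on the $D=\binom n2$ Gaussian edge weights of a graph. Sorting the nodes by weighted degree gives a canonicalization. A fully connected backbone gives the FA-MLP architecture of Puny et al.

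**Sample complexity.** Here $\log|G|\le n\log n$. For $K$ up to a constant times $n/\log n$, the best frame of size $K$ needs $\Theta(n^2/K^2)$ graphs to learn even the identity map. Group averaging needs $O(1)$. Every canonical labeling needs $\Omega(n^2)$, however much computation goes into it.

## 4 Previous works

**Generalization of frames.** Tahmasebi & Jegelka (2025) compare canonicalization with group averaging and find regimes that favor each. Sverdlov et al. (2026) use covering numbers to place the bounds for canonicalized models between those for averaged and plain models. They also show that for permutations of point clouds, some canonicalizations have far smaller covering numbers than others. That action is not moderate. Theorem 1 treats frames of every size and bounds the risk itself from both sides.

**Group averaging and partial augmentation.** Mei et al. (2021), building on Ghorbani et al. (2021), determine the high-dimensional gain of full group averaging for kernels. Bietti et al. (2021) study it in fixed dimension. We follow this line of work in using spherical harmonics, hypercontractivity, and averages of Gegenbauer polynomials over the group. Those analyses rely on the averaged kernel being diagonal in spherical harmonics, which fails for input-dependent frames.

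The closest result to Theorem 2 is by Tahmasebi et al. (2026). For projection estimators augmented with $K$ random group elements, they prove the tight rate $r_G/N+r/(NK)$. We obtain a second factor of $K$ from the $K$ test-time evaluations that an FA model makes anyway. Our proof combines conditioning on orbits (Chen et al., 2020) with the familiar device of producing many pairwise independent samples from a few independent ones (Chor & Goldreich, 1989).

**Lower bounds for fully connected networks.** The use of rotational invariance of training to prove lower bounds goes back to Ng (2004). Li et al. (2021) use it to separate fully connected from convolutional networks. An FA model does not have this invariance, although its backbone does. Theorem 3 bounds what the frame can add, including the information carried by its dependence on the input.

## 5 Conclusions

In the settings studied here, the statistical value of a frame comes from the number of distinct relative transformations it produces. Canonicalization produces one, a subgroup frame produces $K$, and a well-chosen frame produces about $K^2$. This suggests a design rule: canonicalize, then average over a shape of low additive energy.

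The lower bounds assume isotropic inputs and fully connected backbones. Theorem 1 is restricted to moderate groups and typical targets. Theorem 3 does not cover coordinatewise optimizers such as Adam, or frames that change during training. The frames we construct are in general discontinuous, and we report no experiments. Does the gain formula extend to all groups of polynomial size? What replaces it for anisotropic data, or for backbones with a large second symmetry?

## A Proofs

### A.1 Proof of Proposition 1

Let $\tau(g)=g^{\otimes\ell}$, so that $\chi^\ell=\operatorname{tr}\tau/D^\ell$. Put

$$T_X=\mathbb E_{g,h\sim\mathcal F(X)}\,\tau(g^{-1}h)=(\mathbb E\tau(g))^T(\mathbb E\tau(g)).$$

The contraction $\mathbb E\tau(g)$ fixes the invariant tensors and preserves their orthogonal complement. Hence $T_G\preceq T_X\preceq I$, where $T_G=\int\tau\,dg$ is the projector onto the invariant tensors. Since $e(X)=\operatorname{tr}(T_X\,\mathbb ET_{X'})/D^\ell$, the bounds in part 1 follow. The two special values are immediate from (2).

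In part 2 we have $\chi^\ell\ge0$. Thus $e(X)\ge\mathbb P(g=h,\ g'=h'\mid X)\ge K^{-2}$.

For part 3, the energy of $cS$ is the average of $\chi(s_i^{-1}s_js_{i'}^{-1}s_{j'})^\ell$ over all $K^4$ index quadruples. Draw the $s_i$ independently from Haar measure. If some index occurs exactly once, the product is Haar distributed and the term has mean $1/\Gamma_G$. There are at most $3K^2$ other quadruples, and each contributes at most 1. So some $S$ has energy at most $1/\Gamma_G+3/K^2$. ∎

### A.2 Proof of Theorem 1

We first show that quadratic forms in the features concentrate simultaneously over a whole orbit, so that no frame can bias them. We then track how much of the target space each new example removes.

**Notation.** Let $\psi(x)\in\mathbb R^r$ list an orthonormal basis of $\mathcal H_\ell$. Then $\psi(gx)=\pi(g)\psi(x)$ with $\pi$ orthogonal. The addition theorem gives

$$\langle\psi(x),\psi(y)\rangle=rP_\ell(\langle x,y\rangle),$$

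where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. Also $\|P_j(\langle x,\cdot\rangle)\|_2^2=1/\dim\mathcal H_j$ (Atkinson & Han, 2012). The recurrence

$$P_{j+1}=sP_j+\frac j{j+D-2}(sP_j-P_{j-1})$$

shows that the coefficients of $P_\ell(s)-s^\ell$ are $O(1/D)$. In particular $|\psi(x)|=\sqrt r$, and $\psi$ and $\pi$ are $O(\sqrt r)$-Lipschitz.

Define

$$\psi_{\mathcal F}(x)=\mathbb E_{g\sim\mathcal F(x)}\psi(g^{-1}x),\qquad\Pi_x=\mathbb E_{g,h\sim\mathcal F(x)}\pi(g^{-1}h),$$

$$\Pi=\mathbb E\,\Pi_X,\qquad\Pi_G=\int\pi\,dg,\qquad r_G=\operatorname{tr}\Pi_G.$$

As in A.1, $\Pi_G\preceq\Pi_x\preceq I$.

The variable $\langle X,gX\rangle$ has mean $\chi(g)$ and variance at most $2/D$. Therefore

$$\operatorname{tr}\pi(g)/r=\mathbb EP_\ell(\langle X,gX\rangle)=\chi(g)^\ell+O(1/D).$$

Since $e(x)\ge1/\Gamma_G\ge D^{-1/2+\delta}$, we get, uniformly in $x$,

$$\operatorname{tr}(\Pi_x\Pi)=(1+o(1))\,r\,e(x),\qquad r_G=(1+o(1))\,r/\Gamma_G.\tag{6}$$

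An event is *overwhelming* if its complement has probability $O(D^{-m})$ for every $m$. Write $Z\prec a$ if $|Z|\le D^\epsilon a$ is overwhelming for every $\epsilon>0$. Constants depend only on $\ell,k,b,\delta,m,\epsilon$. We use three standard rules.

* A polynomial $q$ of degree $j$ on the sphere satisfies $\|q\|_s\le(s-1)^{j/2}\|q\|_2$ for $s\ge2$ (Beckner, 1992). For bounded degree this gives $q(X)\prec\|q\|_2$.
* The relation $\prec a$ survives a maximum over $D^{O(1)}$ variables. By the net assumption, it survives a supremum over boundedly many group elements if the dependence on them is $D^{O(1)}a$-Lipschitz.
* If $Z\prec a$ and always $|Z|\le D^{O(1)}a$, then $\mathbb E[\lambda|Z|]\prec a\,\mathbb E\lambda$ for every random weight $1\le\lambda\le D$.

Put $\eta=D^{-\delta/4}$. By (6), $r/\sqrt D\le2\eta^4r_G$ for large $D$. Hence

$$Z\prec r/\sqrt D\quad\Longrightarrow\quad|Z|\le\eta^2r_G\ \text{ is overwhelming.}\tag{7}$$

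**Lemma 1.** For every deterministic $r\times r$ matrix $B$,

$$\psi_{\mathcal F}(X)^TB\,\psi_{\mathcal F}(X)-\operatorname{tr}(B\Pi_X)\prec\sqrt{r/D}\,\|B\|_F,\qquad|B\psi_{\mathcal F}(X)|\prec\|B\|_F.$$

*Proof.* Let $q=\psi^TB\psi-\operatorname{tr}B$, which has mean zero, and let $Q=rP_\ell$. Then

$$\|q\|_2^2=\langle B,\mathbb E[q\psi\psi^T]\rangle_F,\qquad\|\mathbb E[q\psi\psi^T]\|_F^2=\mathbb E\big[q(X)q(X')\,Q(\langle X,X'\rangle)^2\big].$$

By the Funk–Hecke formula, the operator with kernel $Q^2$ acts on $\mathcal H_j$ as the scalar $\mathbb E[(Q^2P_j)(\langle X,X'\rangle)]$. This vanishes for $j=1$ by parity. For $j\ge2$ its absolute value is at most

$$\|Q\|_4^2\,\|P_j\|_2\le3^\ell\,r\,(\dim\mathcal H_2)^{-1/2}=O(r/D).$$

Cauchy–Schwarz in the first identity now gives $\|q\|_2=O(\sqrt{r/D})\|B\|_F$.

Apply this to the matrices $\pi(g)B\pi(h)^T$, which all have the same Frobenius norm. The first two rules give

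$$\sup_{g,h\in G}\big|\psi(g^{-1}X)^TB\,\psi(h^{-1}X)-\operatorname{tr}(B\pi(h^{-1}g))\big|\prec\sqrt{r/D}\,\|B\|_F.$$

Averaging over $g,h\sim\mathcal F(X)$ proves the first claim. The same rules, applied to each coordinate, give $\sup_g|B\psi(g^{-1}X)|\prec\|B\|_F$. This proves the second. ∎

**Step 1: simplifying the kernel.** Define $A:\mathbb R^r\to L^2$ by $A\xi=\xi^T\psi_{\mathcal F}$, and put $\Sigma=A^*A=\mathbb E\,\psi_{\mathcal F}\psi_{\mathcal F}^T$. Take expectations in Lemma 1 with $B=\Sigma-\Pi$. This gives $\|\Sigma-\Pi\|_F\prec\sqrt{r/D}$, so the trace norm satisfies $\|\Sigma-\Pi\|_1\prec r/\sqrt D$.

Write $A=U\Sigma^{1/2}$ with $U:\mathbb R^r\to L^2$ an isometry, and put $\tilde A=U\Pi^{1/2}$. For positive semidefinite matrices, the inequality of Powers & Størmer (1970) states that $\|\Sigma^{1/2}-\Pi^{1/2}\|_F^2\le\|\Sigma-\Pi\|_1$. Thus

$$\|A-\tilde A\|_F^2\prec r/\sqrt D,\qquad\tilde A^*\tilde A=\Pi\preceq I.\tag{8}$$

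Decompose $k=k_<+\gamma P_\ell+k_>$, where $\deg k_<<\ell$, $\gamma=k_\ell+O(1/D)$, and $k_>(s)=\sum_{j>\ell}k_js^j$. Define $v_x\in L^2$ by

$$v_x(y)=\frac r\gamma\,\mathbb E_{h\sim\mathcal F(x),\,g\sim\mathcal F(y)}\,(k-k_<)(\langle h^{-1}x,g^{-1}y\rangle).$$

Then $\mathcal S_N=\mathcal S_0+\operatorname{span}(v_{X_1},\dots,v_{X_N})$, and $\dim\mathcal S_0=O(r/D)$.

The term $\gamma P_\ell$ contributes $A\psi_{\mathcal F}(x)$ to $v_x$. The contribution of $k_>$ has squared norm at most

$$O(r^2)\,\mathbb E\sup_g|\langle gx,X'\rangle|^{2\ell+2}\prec r^2D^{-\ell-1}=O(r/D).$$

Combine this with (8) and the second claim of Lemma 1, applied to $\Sigma^{1/2}-\Pi^{1/2}$. We obtain

$$v_X=\tilde A\psi_{\mathcal F}(X)+w_X,\qquad\|w_X\|^2\prec r/\sqrt D.\tag{9}$$

The target is $f=A\xi$, where $\xi$ is a uniform unit vector in the range of $\Pi_G$. Indeed $\xi^T\psi_{\mathcal F}=\xi^T\psi$ for such $\xi$. Note that $\mathbb E\xi\xi^T=\Pi_G/r_G$.

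**Step 2: one new example.** Define operators on $L^2$ by $C_y=\tilde A\Pi_y\tilde A^*$ and $C_G=\tilde A\Pi_G\tilde A^*$. Let $\mathcal C$ consist of $C_G$ and all the $C_y$. Each $C\in\mathcal C$ satisfies $0\preceq C\preceq I$ and $\operatorname{tr}C\ge r_G=\operatorname{tr}C_G$.

Fix an orthogonal projector $R$ on $L^2$. We claim that the following event is overwhelming:

$$\Big|\,\|C^{1/2}Rv_X\|-\operatorname{tr}(RCR\,C_X)^{1/2}\Big|\le2\eta\sqrt{r_G}\quad\text{for all }C\in\mathcal C\cup\{I\}.\tag{10}$$

Put $B=\tilde A^*RCR\tilde A$. Then

$$\|C^{1/2}R\tilde A\psi_{\mathcal F}\|^2=\psi_{\mathcal F}^TB\psi_{\mathcal F},\qquad\operatorname{tr}(B\Pi_X)=\operatorname{tr}(RCR\,C_X).$$

For $C=I$, the matrix $B$ is a single contraction. For $C\in\mathcal C$, it is an average of the contractions

$$B_u=\tilde A^*R\tilde A\,\pi(u)\,\tilde A^*R\tilde A,\qquad u\in G.$$

A contraction has Frobenius norm at most $\sqrt r$. Lemma 1, a net in $u$, and (7) show that, with overwhelming probability, all these quadratic forms are within $\eta^2r_G$ of the corresponding traces. Now use $|\sqrt a-\sqrt{a'}|\le\sqrt{|a-a'|}$ and (9). This proves (10).

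**Step 3: the lower bound.** We may assume $t<1$, so $N\le r$. Let $R_i$ project onto $\mathcal S_i^\perp$. Since $R_{i-1}$ is independent of $X_i$, it is overwhelming that (10) holds for all the pairs $(R_{i-1},X_i)$. Work on this event, and set

$$\theta_i=\inf_{C\in\mathcal C}\frac{\operatorname{tr}(R_iC)}{\operatorname{tr}C}.$$

Initially $\theta_0\ge1-\dim\mathcal S_0/r_G\ge1-\eta$.

Suppose $\theta_{i-1}\ge\eta$, and write $R=R_{i-1}$ and $v=v_{X_i}$. Every $C\in\mathcal C$ then has $\operatorname{tr}(RC)\ge\eta r_G$. So the error in (10) is at most $2\sqrt\eta\,\operatorname{tr}(RC)^{1/2}$ for each such $C$. Using $C_{X_i}\preceq I$ and (6), we find

$$\|C^{1/2}Rv\|^2\le(1+2\sqrt\eta)^2\operatorname{tr}(RC),$$

$$\|Rv\|^2\ge(1-2\sqrt\eta)^2\operatorname{tr}(RC_{X_i})\ge(1-o(1))\,\theta_{i-1}\,r\,e(X_i).$$

The projector $R_i$ is $R$ minus the projector onto $Rv$. Therefore

$$\operatorname{tr}(R_iC)=\operatorname{tr}(RC)-\frac{\|C^{1/2}Rv\|^2}{\|Rv\|^2}\ge\operatorname{tr}(RC)\Big(1-\frac{1+o(1)}{\theta_{i-1}\,r\,e(X_i)}\Big).$$

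If the last factor is nonnegative, this gives

$$\theta_i\ge\theta_{i-1}-\frac{1+o(1)}{r\,e(X_i)}.$$

If it is negative, the same inequality holds because $\theta_i\ge0$. The $o(1)$ is deterministic and the same at every step.

Let $s=1-\eta-(1+o(1))\sum_{i\le N}1/(r\,e(X_i))$. If $s\ge\eta$, the induction runs to the end and $\theta_N\ge s$. Otherwise $\theta_N\ge0>s-\eta$. The excluded event has probability $o(1)$, so

$$\mathbb E\theta_N\ge1-t-o(1).$$

Finally, by (7) and (8),

$$\mathbb E_f\|R_Nf\|^2=\frac{\|R_NA\Pi_G\|_F^2}{r_G}=\frac{\operatorname{tr}(R_NC_G)}{r_G}+o(1)\ge\theta_N-o(1).$$

This proves part 1.

**Step 4: the upper bound.** Write $\lambda=1/e$ and $\Gamma=\Gamma(\mathcal F)=\mathbb E\lambda$. With $\beta=t/(1+t)$, take

$$\hat f=\frac\beta N\sum_{i=1}^NV_i,\qquad V_i=\frac{\lambda(X_i)f(X_i)}\Gamma\,v_{X_i}.$$

This function lies in $\mathcal S_N$ and uses $f$ only through the labels. Put $m_f=\mathbb E[V_1\mid f]$.

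We first compute the second moment. Lemma 1 with $B=\Pi_G$ shows that $\mathbb E_ff(X)^2=|\Pi_G\psi_{\mathcal F}(X)|^2/r_G$ is $1+o(1)$ with overwhelming probability. By (10) with $R=C=I$ and (6), the same holds for $\|v_X\|^2/(r\,e(X))$. Both quantities are always at most $D^{O(1)}$. Hence

$$\mathbb E\|V_1\|^2=(1+o(1))\,r/\Gamma.\tag{11}$$

We next compute the mean. Put $\Xi=\mathbb E[\lambda(\psi_{\mathcal F}\psi_{\mathcal F}^T-\Pi_X)]$. Lemma 1 with $B=\Xi$ and the third rule give $\|\Xi\|_F\prec\Gamma\sqrt{r/D}$. Define $\Omega:\mathbb R^r\to L^2$ by $\Omega\zeta=\mathbb E[\lambda\,(\zeta^T\psi)\,w_X]$. Since $\Pi_X\xi=\xi$, equation (9) gives

$$m_f-f=(\tilde A-A)\xi+\Gamma^{-1}\tilde A\Xi\xi+\Gamma^{-1}\Omega\xi.\tag{12}$$

For $z\in L^2$, Cauchy–Schwarz yields

$$|\Omega^*z|^2\le\mathbb E[\lambda\langle w_X,z\rangle^2]\,\sup_{|\zeta|=1}\mathbb E[\lambda(\zeta^T\psi)^2].$$

The supremum is $\prec\Gamma$ by the first and third rules. Summing over an orthonormal basis of $L^2$ gives

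$$\|\Omega\|_F^2\prec\Gamma\,\mathbb E[\lambda\|w_X\|^2]\prec\Gamma^2r/\sqrt D.$$

Each of the three operators in (12) thus has squared Frobenius norm $o(r_G)$. Averaging over $\xi$ gives $\mathbb E\|m_f-f\|^2=o(1)$.

Since $r/\Gamma\to\infty$, the bias–variance decomposition and (11) give

$$\begin{aligned}\mathbb E\|\hat f-f\|^2&=\mathbb E\|\beta m_f-f\|^2+\frac{\beta^2}N\big(\mathbb E\|V_1\|^2-\mathbb E\|m_f\|^2\big)\\&=(1-\beta)^2+\frac{\beta^2}t+o(1)=\frac1{1+t}+o(1).\end{aligned}$$

This proves part 2. ∎

### A.3 Proof of Theorem 2

Let $X_0$ be the test input, and put

$$Z_i(u)=\rho(u)Y_i\,\langle\psi(uX_i),\psi(X_0)\rangle.$$

The representation $\pi$ is orthogonal, because the features are orthonormal under an invariant law. So the prediction of the FA model is

$$\frac1N\sum_{i=1}^N\mathbb E_{g\sim\mathcal F(X_0),\,h\sim\mathcal F(X_i)}\,Z_i(gh^{-1}).\tag{13}$$

**Independent shapes.** Suppose first that each $X_i$, for $0\le i\le N$, receives its own shape of $K$ independent Haar elements. Conditionally on the data, the frame elements $g_a$ at $X_0$ and $h_{ia'}$ at $X_i$ are independent and Haar distributed. The $NK^2$ products $g_ah_{ia'}^{-1}$ are then Haar distributed and pairwise independent. Indeed, of two products with different indices, one has a factor that does not occur in the other.

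The conditional mean of (13) is therefore the prediction of group averaging. Its conditional variance is $(NK)^{-2}\sum_i\operatorname{Var}_uZ_i(u)$, where variances of vectors are summed over coordinates. So the risk equals $\mathcal R_G+\nu/K^2$, with $\nu$ independent of $K$.

To find $\nu$, take $K=1$ and write $u_i=g_1h_{i1}^{-1}$. The $u_i$ are independent of the data. By invariance, the pairs $(u_iX_i,\rho(u_i)Y_i)$ form an i.i.d. sample from the original law, independent of $X_0$. The risk is then $\mathcal R_0$, so $\nu=\mathcal R_0-\mathcal R_G$.

**Deterministic frames.** Choose a Borel map $H:[0,1)\to G^K$ that carries Lebesgue measure to Haar measure. Let $\mathcal F_j(X)$ be uniform on the list

$$c(X)\,H(j\sigma(X)\bmod1).$$

This is a frame because $\sigma$ is invariant.

Expand the squared error of (13) in the matrix entries of $\rho$ and $\pi$ evaluated at the shapes. The result is a finite sum of terms

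$$a(\text{data})\;q(j\sigma(X_0),\dots,j\sigma(X_N)).$$

Here $a$ is integrable, $q$ is bounded and $1$-periodic in each variable, and neither depends on $j$. The statistics $\sigma(X_i)$ have a joint density. So the expectation of such a term is $\int\tilde a(s)q(js)\,ds$ for some $\tilde a\in L^1(\mathbb R^{N+1})$ with integral $\mathbb Ea$.

This converges to $\mathbb Ea\cdot\int_{[0,1]^{N+1}}q$. The convergence is clear when $\tilde a$ is the indicator of a box, and follows in general by $L^1$ approximation. The limit is the value of the same term for independent shapes, which proves (5). ∎

### A.4 Proof of Theorem 3

We use two facts about an $L$-Lipschitz map $F$ of a standard Gaussian vector (Boucheron et al., 2013).

* If its domain or its range has dimension at most $m$, the Poincaré inequality gives $\mathbb E|F-\mathbb EF|^2\le\mathbb E\|\nabla F\|_F^2\le L^2m$.
* Gaussian concentration gives $\mathbb P(|F|>\mathbb E|F|+Ls)\le e^{-s^2/2}$.

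By the first fact, the theorem is trivial if $N\Delta\ge D$. Assume $N\Delta<D$, and fix the training set.

**The mean backbone.** Let $E$ be the span of the points $h^{-1}X_i$ with $h\in\operatorname{supp}\mathcal F(X_i)$, and let $P_E$ project onto $E$. Every loss gradient with respect to $W$ has its rows in $E$.

Let $O$ be an orthogonal map that fixes $E$ pointwise. Replacing the initial $W$ by $WO$ replaces every later iterate $W$ by $WO$ and leaves $\omega$ unchanged. This follows by induction, since the activations at training points, and hence all gradients, stay the same.

The initial law of $W$ is invariant under $O$. So the trained networks $\Phi$ and $\Phi\circ O$ have the same law. Their mean $\bar\Phi(Z)$ therefore depends only on $(P_EZ,|Z|)$. FA is linear in the backbone, so by Jensen's inequality it suffices to bound the risk of $\bar\Phi$.

**A fixed support.** Let $J$ be a possible support of the frame. There are at most $|G|^K$ such sets. Let $Q_J$ project onto $\sum_{g\in J}gE$. This space is spanned by the vectors $gh^{-1}X_i$, so its dimension is at most $N\Delta$.

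For $g\in J$, the vector $P_Eg^{-1}X$ is determined by $Q_JX$. Hence the subspace

$$\mathcal L_J(X)=\operatorname{span}\big(\{\mathbb E\Psi\}\cup\{\rho(g)\bar\Phi(g^{-1}X):g\in J\}\big)$$

depends only on $(Q_JX,|X|)$. It has dimension at most $K+1$. If $\mathcal F(X)$ has support $J$, then $\langle\bar\Phi\rangle_{\mathcal F}(X)-\mathbb E\Psi$ lies in $\mathcal L_J(X)$, whatever the weights.

Put $F=\Psi-\mathbb E\Psi$, and let $Z_J$ be the norm of the projection of $F(X)$ onto $\mathcal L_J(X)$. Then

$$\mathbb E|\langle\bar\Phi\rangle_{\mathcal F}(X)-\Psi(X)|^2\ge\mathbb E|F(X)|^2-\mathbb E\max_JZ_J^2.\tag{14}$$

**A tail bound.** Fix $J$, and write $X=u+v$ with $u=Q_JX$. Let $w$ be an independent copy of $v$, and put $v'=|w|\,v/|v|$. Then $v'$ is standard Gaussian on $\ker Q_J$ and is independent of $(u,|v|)$, which determines $\mathcal L_J$. With $m(u)=\mathbb E[F(u+v')\mid u]$,

$$Z_J\le|m(u)|+\big|P_{\mathcal L_J}\big(F(u+v')-m(u)\big)\big|+L\,\big||v|-|w|\big|.$$

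The map $m$ is centered and $L$-Lipschitz on a space of dimension at most $N\Delta$. Given $(u,|v|)$, the vector in the second term is a centered $L$-Lipschitz function of $v'$, with range of dimension at most $K+1$. The third term is $\sqrt2L$-Lipschitz in $(v,w)$ and has second moment at most $2L^2$. The two Gaussian facts give

$$\mathbb P\Big(Z_J>L\big(\sqrt{N\Delta}+\sqrt{K+1}+\sqrt2+4s\big)\Big)\le3e^{-s^2/2}.$$

A union bound over $J$ and integration of the tail yield

$$\big(\mathbb E\max_JZ_J^2\big)^{1/2}\le L\big(\sqrt{N\Delta}+C\sqrt{K\log|G|}\big).$$

Substituting in (14) completes the proof. ∎

### A.5 Proof of Corollary 1

Here $L=1$ and $\mathbb E|\Psi(X)-\mathbb E\Psi|^2=D$. Choose $c_0$ with $C^2c_0\le1/8$. By Theorem 3, risk at most $D/2$ forces

$$\sqrt{N\Delta}\ge\sqrt{D/2}-\sqrt{D/8}=\sqrt{D/8}.$$

This proves part 1.

For the upper bounds, use Theorem 2 with $\psi(X)=X$. Almost every Gaussian input has trivial stabilizer, and a linear backbone started at zero is fully connected in the sense of Section 2.4. Without symmetrization,

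$$\mathcal R_0=\mathbb E\|XX^T-I\|_F^2/N=D(D+1)/N.$$

Group averaging projects $XX^T-I$ onto the $G$-invariant symmetric matrices. By transitivity such a matrix is determined by its first row, so this space has dimension at most $D$. Each symmetric $B$ with $\|B\|_F=1$ has $\operatorname{Var}(X^TBX)=2$. Hence $\mathcal R_G\le2D/N$, which proves part 3.

Finally, for $K^2\le D$ and $N\ge9D/K^2$, the limit in (5) is at most

$$\frac DN\Big(2+\frac{D+1}{K^2}\Big)\le\frac{4D^2}{NK^2}<\frac D2.$$

So $\mathcal F_j$ reaches risk $D/2$ for all large $j$, which proves part 2. ∎
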